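\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{DNA Storage with Unlabeled Molecules\\ and the Redundancy of Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much information a pool of DNA molecules can store when the reader can tell without error which of its $K$ reads are equal, but cannot identify their sequences. Such a reader observes only the multiset of read counts. When the number of molecule types grows faster than $K^{1/3}$ and the pool size grows faster than $K^{2/3}$, we prove that the optimal log-cardinality of a codebook is $(c_1+o(1))K^{1/3}$ for every fixed error probability, and that polynomial-time codes approach it. We also find the limit when the number of types is proportional to $K^{1/3}$, which is the point below which partition coding ceases to be optimal. The same analysis settles the first-order growth of the average and the worst-case redundancy of patterns of i.i.d.\ sources, which were known up to polylogarithmic factors. They equal $(c_1+o(1))K^{1/3}$ and $(c_\infty+o(1))K^{1/3}$ nats, respectively. The constants are given by a limiting formula for a Gaussian channel with indistinguishable points. We do not obtain them in closed form, but show that $1.07<c_1<c_\infty<6.6$.
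\end{abstract}

\section{Introduction}

DNA is a dense and durable medium for data storage \cite{church}, and its fundamental limits are usually studied through the shuffling-sampling channel \cite{SH}. A message is written into an unordered pool of $M$ molecules of length $L=\beta\log M$ over an alphabet $\calA$, and is recovered from $K=\xi M$ reads sampled with replacement. Put $\bar\beta=\beta\log|\calA|$, so that there are $n=M^{\bar\beta}$ molecule types. When $\bar\beta<1$, types must repeat, and the message is carried by their frequencies. For noiseless sequencing, the optimal log-cardinality of a codebook is then asymptotic to
\begin{equation}\label{eq:labeled}
\frac{1-\bar\beta}{2}\,M^{\bar\beta}\log M .
\end{equation}
This was conjectured in \cite{SH}. The converse, and achievability for $\bar\beta>\frac12$, were proved in \cite{GSW}. Tamir, Weinberger and Guill\'en i F\`abregas \cite{TWG} proved achievability in the whole range.

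A vector of read counts consists of two parts: the \emph{order} of the types by count, and the multiset of the counts themselves, which is called the \emph{profile}. The partition code of \cite{TWG} uses only the order. It attains \eqref{eq:labeled} when $\bar\beta>\frac13$, and falls short when $\bar\beta<\frac13$. In this paper we determine how much can be stored in the other part. The profile is all that a reader can use if it can group equal molecules but cannot name them, for example because every sequence is distorted by the same unknown one-to-one map.

This question is the channel coding form of a long-standing problem in universal compression. The \emph{pattern} of a sequence records which of its entries are equal \cite{ASS}. Orlitsky, Santhanam and Zhang \cite{OSZ} showed that patterns of i.i.d.\ sequences of length $K$ over arbitrary alphabets can be compressed with sublinear redundancy. They placed the worst-case redundancy between $(\frac32+o(1))K^{1/3}$ nats (see also \cite{JOS}) and $O(\sqrt K)$. The average redundancy was studied in \cite{Shamir,Garivier}. Acharya, Das and Orlitsky \cite{ADO} placed it between $0.3K^{1/3}$ bits and $O(K^{1/3}\log^2K)$, and also studied the number of distributions that can be distinguished from their profiles. Acharya \emph{et al.} \cite{ADJOS} reduced the logarithmic factor and proved an upper bound $K^{1/3}\,\mathrm{polylog}\,K$ for the worst case. To our knowledge, the order of growth has remained open for both redundancies.

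Our first contribution is the first-order capacity of storage with unlabeled molecules, with a strong converse. For noiseless equality tests, a fixed coverage depth $\xi$ and any $\bar\beta>\frac13$, the optimal log-cardinality is asymptotic to
\begin{equation}\label{eq:intro}
c_1\,(\xi M)^{1/3},
\end{equation}
where $c_1$ is a universal constant. We also find the limit at $\bar\beta=\frac13$. In both cases, any smaller constant is achieved with polynomial-time encoding and decoding.

Our second contribution is to show that the average and the worst-case pattern redundancies, divided by $K^{1/3}$, both converge. The limits are $c_1$ and a strictly larger constant $c_\infty$. In particular, neither redundancy has a logarithmic factor. We characterize both constants by a limiting formula and give numerical bounds on them.

The closest earlier works are \cite{ADO,ADJOS}, from which we take Poisson sampling and the grouping of means on a square-root scale. The role of the alphabet size $K^{1/3}$ in pattern coding, and the leading term below it, are due to Shamir \cite{Shamir}. Low nonnegative rank, which we use in Proposition~\ref{prop:cell}, was exploited for permanents and profile likelihoods in \cite{ACSS}. Shuffled independent observations are compared with i.i.d.\ ones in $\chi^2$-divergence in \cite{HNW,LH}, whereas we need pointwise bounds. Channels with indistinguishable inputs also appear as permutation channels \cite{Makur,TP} and as timing channels with identical tokens \cite{RM}. For labeled short molecules, noisy sequencing is treated in \cite{GSW2,TWG2,SWG}, and \cite{SWG} gives a low-complexity scheme that attains \eqref{eq:labeled} for all $\bar\beta<1$.

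Section~\ref{sec:not} sets the notation and formulates the problem. Sections~\ref{sec:code} and~\ref{sec:red} state and discuss the results on storage and on redundancy. Sections~\ref{sec:pf1}--\ref{sec:pf3} contain the proofs, and Section~\ref{sec:sum} concludes.

\section{Notation and Problem Formulation}\label{sec:not}

\subsection{Notation}

Logarithms are natural. We write $\Poi_\lambda$ for the Poisson probability mass function (PMF) with mean $\lambda$, and $\gamma_v$ for the centered Gaussian density with variance $v$, with $\gamma=\gamma_1$. A \emph{configuration} $x$ is a finite multiset of real numbers, and $|x|$ is its number of points.

For a finite measure $Q$ and a probability measure $S$, the R\'enyi divergence of order $\alpha\in(1,\infty)$ is
\[
D_\alpha(Q\|S)=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm dQ}{\mathrm dS}\Big)^{\alpha}\dd S .
\]
Further, $D_\infty(Q\|S)=\log\operatorname{ess\,sup}\frac{\mathrm dQ}{\mathrm dS}$, and $D_1$ is the Kullback--Leibler divergence between probability measures. All are infinite unless $Q\ll S$. These divergences are additive over products, satisfy the data processing inequality, and, for probability measures, are nondecreasing in $\alpha$ \cite{vEH}. For $\alpha>1$, put $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$. Directly from the definition,
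\begin{equation}\label{eq:dom}
Q\le cQ'\quad\Longrightarrow\quad D_\alpha(Q\|S)\le D_\alpha(Q'\|S)+\alpha'\log c .
\end{equation}

The \emph{$\alpha$-radius} of a family of probability measures $\{Q_x\}$ is $\inf_S\sup_xD_\alpha(Q_x\|S)$. By the redundancy--capacity theorem \cite{Kemperman}, the $1$-radius is the supremum of the mutual information of the channel $x\mapsto Q_x$ over finitely supported input laws. The $\infty$-radius is the logarithm of the sum, or integral, of the pointwise supremum of the PMFs, or densities \cite{Shtarkov}.

\subsection{Problem Formulation}

A codeword is a nonempty pool of at most $M$ molecules, each of one of $n$ types. Let $p$ be the PMF of its type frequencies. The reader draws $K$ independent samples from $p$ and observes only their profile $\varphi$, that is, the multiset of nonzero counts. We write $P_p$ for the law of $\varphi$. Let $|\calC|^\star(n,M,K,\varepsilon)$ be the largest size of a codebook that can be decoded from the profile with average error probability at most $\varepsilon$.

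The same quantity results if the decoder sees the reads but must succeed under every relabeling of the types. Indeed, a profile decoder is unaffected by relabeling, and under a uniformly random relabeling the profile is a sufficient statistic.

For $n\in\mathbb N\cup\{\infty\}$, define
\[
R_\alpha(K,n)=\inf_S\sup_pD_\alpha(P_p\|S),
\]
where $p$ ranges over all PMFs with at most $n$ atoms. All patterns with a given profile are equally likely under every $p$. Hence $R_1(K,\infty)$ and $R_\infty(K,\infty)$ are the minimax average and worst-case pattern redundancies.

We will use the following standard fact. If the counts are replaced by independent Poisson variables with means $Kp_i$, then conditioning on their sum being $K$ restores the original model. This event has probability at least $1/(e\sqrt K)$. Thus, for every event $B$ concerning the counts,
\begin{equation}\label{eq:poi}
\mathbb P[B]\le e\sqrt K\;\mathbb P_{\rm Poisson}[B\text{ and the counts sum to }K].
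\end{equation}

\section{Profile Coding}\label{sec:code}

We call $x=2\sqrt{Kp_i}$ the \emph{position} of type $i$. If $x$ is large and $N$ is the Poisson count of this type, then $2\sqrt N$ is approximately Gaussian with mean $x$ and variance one. A pool is therefore a configuration of points on a line, in which a point at $x$ consumes $x^2/4$ reads. The reader sees these points after independent displacements, without knowing which is which. This leads to the following channel.

For $x\in[0,\ell]^m$, let $G_x$ be the law of the configuration $\{x_1+W_1,\ldots,x_m+W_m\}$, where the $W_i$ are independent standard Gaussians. When listed in uniformly random order, its points have the density
\[
g_x(y)=\frac1{m!}\sum_{\sigma}\prod_{i=1}^m\gamma(y_i-x_{\sigma(i)}),\qquad y\in\R^m,
\]
where $\sigma$ ranges over permutations. Let $C_\alpha(\ell,m)$ be the $\alpha$-radius of $\{G_x:x\in[0,\ell]^m\}$, with $C_\alpha(\ell,0)=0$. Thus $C_1(\ell,m)$ is the Shannon capacity of this channel, and $C_\infty(\ell,m)=\log\int\max_xg_x(y)\dd y$. For a price $\mu>0$ per point, define
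\begin{equation}\label{eq:Pi}
Z_\alpha(\ell,\mu)=\sum_{m\ge0}e^{C_\alpha(\ell,m)-\mu m},\qquad
\Pi_\alpha(\mu)=\lim_{\ell\to\infty}\frac1\ell\log Z_\alpha(\ell,\mu),
\end{equation}
where $\ell$ runs over the integers. We show in Section~\ref{sec:comb} that the limit exists and that the integrals below are finite. For $a\in(0,\infty)$, let
\begin{equation}\label{eq:V}
V_\alpha(a)=\inf_{\theta>0,\ \nu\ge0}\Big\{\theta+\nu a+\int_0^\infty\Pi_\alpha\Big(\nu+\frac{\theta t^2}{4}\Big)\dd t\Big\}.
\end{equation}
For $a=\infty$ we set $\nu=0$ and $\nu a=0$, here and throughout. Minimizing over $\theta$ then gives
\begin{equation}\label{eq:c}
c_\alpha:=V_\alpha(\infty)=3\Big(\int_0^\infty\Pi_\alpha(s^2)\dd s\Big)^{2/3}.
\end{equation}

Our main result on storage is proved in Section~\ref{sec:pf1}.

\begin{theorem}\label{thm:code}
Let $K\to\infty$, with $n/K^{1/3}\to a\in(0,\infty]$ and $M/K^{2/3}\to\infty$. For every fixed $\varepsilon\in(0,1)$,
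\[
\lim_{K\to\infty}\frac{\log|\calC|^\star(n,M,K,\varepsilon)}{K^{1/3}}=V_1(a).
\]
Moreover, for every fixed $\delta>0$ and all large $K$, there are codes with $\log|\calC|\ge(V_1(a)-\delta)K^{1/3}$ and maximal error probability $e^{-\Omega(K^{1/3})}$, whose encoder and decoder run in time polynomial in $K$ and $\log M$.
\end{theorem}

Here the encoder outputs the list of nonzero copy numbers. The codes are built from finitely many fixed inner codes, which depend on $a$ and $\delta$ and are obtained by random coding. A condition on $M$ is needed, since up to relabeling there are only $e^{O(\sqrt M)}$ pools. The stated condition holds for every fixed coverage depth.

For a fixed $\xi$, Theorem~\ref{thm:code} gives \eqref{eq:intro} when $\bar\beta>\frac13$, and gives $V_1(\xi^{-1/3})(\xi M)^{1/3}$ when $\bar\beta=\frac13$. The remaining range is simpler. The next result, proved in Section~\ref{sec:pf3}, is the coding counterpart of the small-alphabet redundancy in \cite{Shamir}.

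\begin{proposition}\label{prop:short}
Fix $\xi>0$, $\bar\beta\in(0,\frac13)$ and $\varepsilon\in(0,1)$, and let $n=M^{\bar\beta}$ and $K=\xi M$. Then
\[
\lim_{M\to\infty}\frac{\log|\calC|^\star(n,M,K,\varepsilon)}{M^{\bar\beta}\log M}=\frac{1-3\bar\beta}{2}.
\]
\end{proposition}

The main obstacle in the converse comes from rare types, of which there can be very many. If $m_w$ types have positions in $[w,w+1)$, then the read budget gives only $\sum_{w\ge1}w^2m_w\le4K$. A bound of order $m_w^{1/3}$ on the information in each unit interval would not suffice, because $\sum_wm_w^{1/3}$ can have order $K^{1/3}(\log K)^{2/3}$. We prove a polylogarithmic bound instead.

To state it, let $Q_x$ be the law of the multiset of independent Poisson counts with means $x_i^2/4$, zeros included. For an interval $I$, let $C^{\rm P}_\alpha(I,m)$ be the $\alpha$-radius of $\{Q_x:x\in I^m\}$, and define $Z^{\rm P}_\alpha(I,\mu)$ from it as in \eqref{eq:Pi}.

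\begin{proposition}\label{prop:cell}
For all $\alpha\in[1,\infty]$, $w\ge1$ and $m\ge1$, both $C^{\rm P}_\alpha([w,w+1],m)$ and $C_\alpha(1,m)$ are at most $18\log^2(em)$.
\end{proposition}

The idea is to dominate the channel of one point by a channel that passes through $O(\log m)$ hidden states, at the cost of an excess mass $O(1/m)$. After shuffling, only the number of points in each hidden state matters.

\subsection{Comparison with \cite{TWG}}

For $\bar\beta<\frac13$, the partition code of \cite{TWG} stores up to $\log n!\sim\bar\beta M^{\bar\beta}\log M$ nats in the order of the types. Since
\[
\bar\beta+\frac{1-3\bar\beta}2=\frac{1-\bar\beta}2,
\]
its shortfall from \eqref{eq:labeled} equals, to first order, the amount that the profile alone can store. For $\bar\beta>\frac13$, Theorem~\ref{thm:code} shows that the profile has saturated: longer molecules do not improve even the leading constant. Another difference concerns the coverage depth. It does not appear in \eqref{eq:labeled}, but it multiplies \eqref{eq:intro} by $\xi^{1/3}$.

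\section{Pattern Redundancy}\label{sec:red}

Our result on compression is proved in Section~\ref{sec:pf2}.

\begin{theorem}\label{thm:red}
Let $K\to\infty$ with $n/K^{1/3}\to a\in(0,\infty]$, where $n=\infty$ is allowed. For $\alpha\in\{1,\infty\}$,
\[
\lim_{K\to\infty}\frac{R_\alpha(K,n)}{K^{1/3}}=V_\alpha(a).
\]
In particular, the average and the worst-case redundancies of patterns of i.i.d.\ sequences of length $K$ are $(c_1+o(1))K^{1/3}$ and $(c_\infty+o(1))K^{1/3}$.
\end{theorem}

Formula \eqref{eq:c} reduces bounds on the constants to bounds for the Gaussian channel. Section~\ref{sec:pf3} derives the following ones.

\begin{proposition}\label{prop:const}
The constants satisfy $1.07<\frac32e^{-1/3}\le c_1<c_\infty$ and $1.7<c_\infty<6.6$.
\end{proposition}

Thus the lower bound $\frac32K^{1/3}$ of \cite{OSZ,JOS} has the right order but not the right constant. The average redundancy exceeds $1.55K^{1/3}$ bits for large $K$, compared with $0.3K^{1/3}$ bits in \cite{ADO}. Finally, the two redundancies differ already in their leading terms, which does not happen for i.i.d.\ sources over a fixed alphabet.

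\section{Proof of Theorem \ref{thm:code}}\label{sec:pf1}

\subsection{Proof of Proposition \ref{prop:cell}}

It suffices to treat $\alpha=\infty$. Let $u=\log(em)\ge1$, and let $f(y|x)$ be the PMF or density of the output of a single point at $x$. We first find an interval $[y_0,y_1]$ with two properties.
\begin{enumerate}
\item[(i)] Outside $[y_0,y_1]$, the envelope $\sup_xf(y|x)$ has total mass at most $2e^{-u}$.
\item[(ii)] Inside $[y_0,y_1]$, we have $f(y|x)=A(x)B(y)e^{\tau(x)(y-y_0)}$, where $A,B,\tau\ge0$ and $\tau(x)(y_1-y_0)\le8u$.
\end{enumerate}

In the Gaussian case, take $y_0=-\sqrt{2u}$, $y_1=1+\sqrt{2u}$ and $\tau(x)=x$.

In the Poisson case, the mean $\lambda=x^2/4$ lies between $\lambda_0=w^2/4$ and $\lambda_1=(w+1)^2/4$. Take
\[
y_0=\lambda_0-\sqrt{2\lambda_0u},\qquad y_1=\lambda_1+\sqrt{2\lambda_1u}+u,\qquad\tau(x)=\log(\lambda/\lambda_0).
\]
The envelope equals $\Poi_{\lambda_0}$ below $y_0$ and $\Poi_{\lambda_1}$ above $y_1$, so (i) follows from Bernstein's tail bounds for Poisson variables. Also, $\tau(x)\le2/w$ and $y_1-y_0\le4wu$, which gives (ii).

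Let $r=\lceil15u\rceil\le16u$. For $0\le z\le8u$, the Chernoff bound gives $\sum_{s\ge r}\Poi_z(s)\le e^{(e-1)z-r}\le e^{-u}$. Therefore
\[
e^z\le\frac1{1-e^{-u}}\sum_{s=0}^{r-1}\frac{z^s}{s!}\le(1+2e^{-u})e^z .
\]
Substitute $z=\tau(x)(y-y_0)$ in (ii). Each of the $r$ terms is a nonnegative function of $x$ times a nonnegative function of $y$. Add the envelope outside $[y_0,y_1]$ as one more term, and normalize the functions of $y$. This yields PMFs or densities $f_0,\ldots,f_r$, which do not depend on $x$, and weights $a_s(x)\ge0$, such that
\begin{equation}\label{eq:rank}
f(y|x)\le\sum_{s=0}^ra_s(x)f_s(y),\qquad\sum_{s=0}^ra_s(x)\le1+4e^{-u}=1+\frac4{em}.
\end{equation}

For a vector $k=(k_0,\ldots,k_r)$ of nonnegative integers with sum $m$, let $F_k$ be the law of the multiset formed by $k_s$ independent draws from $f_s$ for each $s$. Multiply \eqref{eq:rank} over the $m$ points and forget their order. The output law is then at most a nonnegative combination of the $F_k$, with total weight at most $(1+\frac4{em})^m\le e^{4/e}$. So for every input it is at most $e^{4/e}\sum_kF_k$. There are at most $(m+1)^r$ vectors $k$. The $\infty$-radius is thus at most $4/e+16u\log(m+1)\le18u^2$. \hfill$\square$

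\subsection{Combining intervals}\label{sec:comb}

For every $\alpha\in[1,\infty]$,
\begin{equation}\label{eq:price}
\log Z_\alpha(\ell,\mu)=\inf_S\sup_x\{D_\alpha(G_x\|S)-\mu|x|\},
\end{equation}
where $x$ ranges over configurations of all sizes in $[0,\ell]$. To see this, write $S=\sum_mr_mS_m$, where $S_m$ is supported on $m$-point configurations. For $|x|=m$ we have $D_\alpha(G_x\|S)=D_\alpha(G_x\|S_m)-\log r_m$. The right side of \eqref{eq:price} is therefore $\inf_r\sup_m\{C_\alpha(\ell,m)-\mu m-\log r_m\}$, which equals $\log Z_\alpha(\ell,\mu)$. The same identity holds for $Z^{\rm P}_\alpha$ and $Q_x$.

If an input configuration is split between two intervals, its output is the union of two independent outputs. As a reference measure, take the law of the union of independent draws from the reference measures of the two intervals. Additivity, data processing and \eqref{eq:price} show that $\log Z_\alpha(\ell,\mu)$ is subadditive in $\ell$. Hence the limit in \eqref{eq:Pi} exists. Together with Proposition~\ref{prop:cell}, this also gives, for integers $\ell\ge1$ and for $w\ge1$,
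\begin{equation}\label{eq:h}
0\le\frac1\ell\log Z_\alpha(\ell,\mu)\le h(\mu),\qquad\log Z_\alpha^{\rm P}([w,w+1],\mu)\le h(\mu),
\end{equation}
where
\[
h(\mu)=\log\Big(1+\sum_{m\ge1}e^{18\log^2(em)-\mu m}\Big).
\]
The function $h$ is decreasing. It is $O(\log^2(1/\mu))$ as $\mu\to0$ and $O(e^{-\mu})$ as $\mu\to\infty$. In particular, $\int_0^\infty h(s^2)\dd s<\infty$.

\begin{lemma}\label{lem:split}
Let $\alpha\in(1,\infty]$, $\tau>0$ and $\nu\ge0$. Let $I_1,\ldots,I_k$ be bounded intervals that cover $[1,2\sqrt K]$, with left endpoints $w_j\ge1$. Then
\[
R_\alpha(K,n)\le\tau K+\nu n+\sum_{j=1}^k\log Z^{\rm P}_\alpha\Big(I_j,\nu+\frac{\tau w_j^2}4\Big)+O_\alpha(\log^2K),
\]
where $\nu n=0$ if $\nu=0$.
\end{lemma}

\begin{proof}
Use Poisson counts with means $\lambda_i=Kp_i$. Call a type \emph{light} if its position is below $1$, that is, if $\lambda_i<\frac14$. Let $Q^0_p$ be the law of the profile of the light types, restricted to profiles with sum at most $K$. Let $\varphi_s$ be the number of counts equal to $s$ in $\varphi$, and put $s_0=\lceil\log K\rceil$. The sum of $\lambda_i^s$ over the light types is at most $4^{1-s}K$. A union bound over the types that receive the counts above $s_0$ gives
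\[
Q_p^0(\varphi)\le\prod_{s>s_0}\frac{(4^{1-s}K)^{\varphi_s}}{\varphi_s!}.
\]
Summing over profiles with sum at most $K$, we get $\sum_\varphi\sup_pQ^0_p(\varphi)\le(K+1)^{s_0}e^{4/3}$. By \eqref{eq:dom}, some $S_0$ satisfies $D_\alpha(Q^0_p\|S_0)\le O_\alpha(\log^2K)$ for all $p$.

Assign every other type to one interval that contains its position, and let $m_j$ types be assigned to $I_j$. Put $\mu_j=\nu+\tau w_j^2/4$. By \eqref{eq:price}, there is a measure $S_j$, independent of $p$, from which the law of their counts has divergence at most $\log Z^{\rm P}_\alpha(I_j,\mu_j)+\mu_jm_j+1/k$. Moreover, $\sum_j\mu_jm_j\le\nu n+\tau K$.

Let $S$ be the law of the union of independent draws from $S_0,\ldots,S_k$, with zeros removed. Additivity, data processing, \eqref{eq:poi} and \eqref{eq:dom} give the stated bound on $D_\alpha(P_p\|S)$.
\end{proof}

\subsection{The converse}

By Stirling's formula, for fixed $\ell$ and $B$ and as $w\to\infty$,
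\begin{equation}\label{eq:llt}
\Poi_{(w+x)^2/4}(k)=(1+o(1))\,\frac2w\,\gamma\big(2\sqrt k-w-x\big),
\end{equation}
uniformly over $x\in[0,\ell]$ and integers $k$ with $|2\sqrt k-w|\le B$. In this range, consecutive values of $2\sqrt k$ are $(1+o(1))\frac2w$ apart.

\begin{lemma}\label{lem:gauss}
Fix $\ell$, $\alpha\in(1,\infty]$ and $\eta>0$. For all sufficiently large $w$ and all $m$,
\[
C^{\rm P}_\alpha([w,w+\ell],m)\le C_\alpha(\ell,m)+\eta m .
\]
\end{lemma}

\begin{proof}
Put $\eta'=\eta/(2\alpha')$, and let $\Gamma_x$ be the PMF of $\lfloor(w+x+W)^2/4\rfloor$, where $W$ is standard Gaussian. Take $B>\ell$. On the set $|2\sqrt k-w|>B$, the envelope of the Poisson PMFs over $x\in[0,\ell]$ is attained at $x=0$ or $x=\ell$. By the central limit theorem, its mass there is at most $\eta'$ if $B$, and then $w$, are large. On the complementary set we use \eqref{eq:llt}. This gives a PMF $F$, independent of $x$, such that
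\[
\Poi_{(w+x)^2/4}\le(1+\eta')\Gamma_x+\eta'F .
\]
The right side is $1+2\eta'$ times the law obtained by passing $x+W$ through a channel that does not depend on $x$. Apply this channel to each of the $m$ points. By data processing and \eqref{eq:dom}, the Poisson radius exceeds the Gaussian one by at most $\alpha'm\log(1+2\eta')\le\eta m$.
\end{proof}

Fix $\alpha\in(1,\infty]$, an integer $\ell$, multipliers $\theta,\nu$ as in \eqref{eq:V}, and $\rho\in(0,1)$. Apply Lemma~\ref{lem:split} with $\tau=\theta K^{-2/3}$ and consecutive intervals starting at $1$. An interval with left endpoint $w=tK^{1/3}$ is given length $\ell$ if $\rho\le t\le1/\rho$, and length $1$ otherwise.

By \eqref{eq:h} and monotonicity, the unit intervals contribute at most
\[
K^{1/3}\Big(\int_{(0,\rho)\cup(1/\rho,\infty)}h(\theta t^2/4)\dd t+o(1)\Big).
\]
For the other intervals, use Lemma~\ref{lem:gauss} with $\eta=\theta\rho^3/4$. Each of them contributes at most $\log Z_\alpha(\ell,\nu+(1-\rho)\theta t^2/4)$. This is decreasing in $t$, so the sum is bounded by the corresponding integral. Letting $K\to\infty$ and then $\rho\to0$, we obtain
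\begin{equation}\label{eq:upper}
\limsup_{K\to\infty}\frac{R_\alpha(K,n)}{K^{1/3}}\le\theta+\nu a+\int_0^\infty\frac1\ell\log Z_\alpha\Big(\ell,\nu+\frac{\theta t^2}4\Big)\dd t .
\end{equation}

We pass to codes by Arimoto's argument \cite{Arimoto}. Let the codeword $p$ have the decoding region $B_p$. H\"older's inequality gives $P_p(B_p)\le(e^{D_\alpha(P_p\|S)}S(B_p))^{1/\alpha'}$. The regions are disjoint, so averaging over the codebook and using concavity yields
\begin{equation}\label{eq:arimoto}
\log|\calC|^\star(n,M,K,\varepsilon)\le R_\alpha(K,n)+\alpha'\log\frac1{1-\varepsilon}.
\end{equation}

Next, $C_\alpha(\ell,m)\to C_1(\ell,m)$ as $\alpha\downarrow1$. To prove this, let $S_1$ be within $\eta$ of optimal for the $1$-radius, let $S_\infty$ be optimal for the $\infty$-radius, and put $S=(1-\eta)S_1+\eta S_\infty$. Under $G_x$, the variable $\imath=\log\frac{\mathrm dG_x}{\mathrm dS}$ satisfies
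\[
\E[\imath]\le C_1(\ell,m)+\eta-\log(1-\eta),\qquad\imath\le C_\infty(\ell,m)-\log\eta,\qquad\mathbb P[\imath<-t]\le e^{-t}.
\]
The last two bounds imply $\log\E[e^{s\imath}]\le s\E[\imath]+O(s^2)$ as $s\downarrow0$, uniformly in $x$. Taking $s=\alpha-1$ and then $\eta\to0$ proves the claim.

Now let $\alpha\downarrow1$ and then $\ell\to\infty$ on the right side of \eqref{eq:upper}. Dominated convergence applies by \eqref{eq:h}. Using \eqref{eq:arimoto} and $R_1\le R_\alpha$, and minimizing over $\theta$ and $\nu$, we conclude that
\begin{equation}\label{eq:conv}
\limsup_{K\to\infty}\frac{\max\{\log|\calC|^\star(n,M,K,\varepsilon),\,R_1(K,n)\}}{K^{1/3}}\le V_1(a).
\end{equation}

\subsection{Allocating the points}

We now choose how many points to place in each part of the line. The next lemma is also used in Section~\ref{sec:pf2}.

\begin{lemma}\label{lem:plan}
Let $\alpha\in\{1,\infty\}$, $a\in(0,\infty]$ and $\delta>0$. For every sufficiently large $\ell$, there are finitely many disjoint bounded intervals $T_i\subset(0,\infty)$, bounded away from $0$, and integers $1\le m_i\le\ell^2$, such that
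\begin{equation}\label{eq:plan}
\sum_i\frac{m_i}\ell\int_{T_i}\frac{t^2}4\dd t<1,\qquad
\sum_i\frac{m_i}\ell|T_i|<a,\qquad
\sum_i\frac{C_\alpha(\ell,m_i)}\ell|T_i|\ge V_\alpha(a)-\delta .
\end{equation}
Their lengths satisfy $\sum_i|T_i|\le(12\ell)^{1/3}$.
\end{lemma}

\begin{proof}
The last assertion follows from the first inequality in \eqref{eq:plan}, because the integral of $t^2/4$ over a subset of $(0,\infty)$ of measure $s$ is at least $s^3/12$.

Call any finite choice of intervals and integers of the stated kind a \emph{plan}, and denote its three sums by $(U_1,U_2,U_3)$. Two plans can be mixed by interleaving them on short intervals, so the closure of the set of these triples is convex. It contains the origin, which comes from the empty plan. Let $v_\ell$ be the supremum of $U_3$ on this closure subject to $U_1\le1$ and $U_2\le a$. It is finite by the bound on $\sum_i|T_i|$. By mixing with the empty plan, it is approached by plans that satisfy both constraints strictly. So it suffices to prove that $\liminf_\ell v_\ell\ge V_\alpha(a)$.

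Define
\[
\pi_\ell(\mu)=\frac1\ell\max_{0\le m\le\ell^2}\{C_\alpha(\ell,m)-\mu m\}\ge0 .
\]
The origin is strictly feasible, so Lagrange duality provides $\theta_\ell,\nu_\ell\ge0$ such that
\begin{align}
v_\ell&=\theta_\ell+\nu_\ell a+\sup_{\text{plans}}\{U_3-\theta_\ell U_1-\nu_\ell U_2\}\nonumber\\
&\ge\theta_\ell+\nu_\ell a+\int_0^\infty\pi_\ell\Big(\nu_\ell+\frac{\theta_\ell t^2}4\Big)\dd t.\label{eq:dual}
\end{align}
The inequality holds because the smallest maximizing $m$ is monotone in $t$, and hence defines a plan on every compact subinterval of $(0,\infty)$.

For fixed $\mu>0$, the terms of $Z_\alpha(\ell,\mu)$ with $m>\ell^2$ sum to at most $e^{-\mu\ell^2/2+\ell h(\mu/2)}$, by \eqref{eq:h}. For large $\ell$ this gives $Z_\alpha(\ell,\mu)\le(\ell^2+2)e^{\ell\pi_\ell(\mu)}$. Hence $\liminf_\ell\pi_\ell(\mu)\ge\Pi_\alpha(\mu)$.

Consider a subsequence along which $v_\ell$ has a finite limit. By \eqref{eq:dual}, the multipliers are bounded, and we may assume that they converge to some $(\theta,\nu)$. For $\eta>0$ they are eventually at most $\theta+\eta$ and $\nu+\eta/a$, where $\eta/\infty=0$. Since $\pi_\ell$ is nonincreasing, Fatou's lemma and \eqref{eq:V} show that the limit is at least $V_\alpha(a)-2\eta$. As $\eta$ is arbitrary, the lemma follows.
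\end{proof}

\subsection{Inner codes}

\begin{lemma}\label{lem:inner}
Let $\ell$ be a sufficiently large perfect square, let $1\le m\le\ell^2$, and let $\eta>0$. For all sufficiently large $J$, and with $\Lambda=J(\ell+3\sqrt\ell)$, there is a code for the Gaussian channel $x\mapsto G_x$ with the following properties.
\begin{enumerate}
\item[(i)] It has $2^b$ codewords, where $b$ is an integer with $b\log2\ge J(C_1(\ell,m)-6)$. Each codeword has $Jm$ points in $[0,\Lambda)$.
\item[(ii)] For every codeword, the error probability and the expected number of output points outside $[0,\Lambda)$ are both at most $\eta$.
\item[(iii)] The decoder uses only the output points rounded to a finite grid.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $C=C_1(\ell,m)$. Place $J$ consecutive \emph{windows} of length $\ell+2\sqrt\ell$ in the middle of $[0,\Lambda)$. Each codeword will have $m$ points in the central part, of length $\ell$, of each window. The margins of $[0,\Lambda)$ have length $J\sqrt\ell/2$, so the expected number of points that leave it tends to zero as $J\to\infty$. If $C\le6$, one codeword suffices. Assume that $C>6$.

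Choose a finitely supported law for $X\in[0,\ell]^m$ whose mutual information is at least $C-1$. Put
\[
\imath(x,y)=\log\frac{g_x(y)}{\E[g_X(y)]},\qquad f(x,y)=\min\{\ell^3,\max\{0,\imath(x,y)\}\}.
\]
For every $y$ we have $\E[e^{f(X,y)}]\le2$. If $Y$ is the output for the input $X$, then
\[
\E[e^{\imath(X,Y)}]\le\int\max_xg_x(y)\dd y\le e^{m+\ell h(1)}\le e^{\ell^3},
\]
by \eqref{eq:h}. Since $\max\{t,0\}\le e^t$, clipping at $\ell^3$ lowers the mean of $\imath$ by at most one. Thus $\E[f(X,Y)]\ge C-2$.

Let $b=\lceil J(C-6)/\log2\rceil$, and draw $2^{b+1}$ codewords, using independent copies of $X$ in all windows. The decoder scores a codeword by summing $f$, in local coordinates, over the windows that contain exactly $m$ output points. It looks for a unique codeword with score at least $J(C-4)$.

Call an output point a \emph{stray} if it leaves its own window. A stray affects at most two windows, and each affected window loses at most $\ell^3$. The score of the true codeword is therefore at least
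\[
\sum_{j=1}^J\big(f(X_j,Y_j)-2\ell^3\cdot\#\{\text{strays from window }j\}\big),
\]
where $Y_j$ is the output of the points $X_j$ of window $j$. The summands are i.i.d., with mean at least $C-2-4\ell^5e^{-\ell/2}\ge C-3$. So the true codeword passes the threshold with probability tending to one.

Any other codeword is independent of the output. By Markov's inequality, it passes with probability at most $2^Je^{-J(C-4)}$. The union bound shows that the average error probability tends to zero.

Fix a codebook with average error probability below $\eta/2$. Its Bayes error is the limit of the Bayes errors under increasingly fine and wide finite grids. Hence some such grid keeps the error below $\eta/2$. Discarding the worse half of the codewords completes the proof.
\end{proof}

\subsection{Concatenation}

Fix $\delta\in(0,1)$. There is a $\delta'>0$ such that, for all large lengths, there are binary codes of rate at least $1-\delta$ that can be constructed, encoded, and decoded from a fraction $\delta'$ of errors in polynomial time \cite{GI}.

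Take a large perfect square $\ell$ and a plan from Lemma~\ref{lem:plan} with $\alpha=1$. We may assume that the plan is nonempty and that all $|T_i|>0$. Choose $\eta>0$ with $5\eta\sum_i|T_i|\le\delta'\min_i|T_i|$. Apply Lemma~\ref{lem:inner} to every $m_i$, with a common $J$, to obtain inner codes of sizes $2^{b_i}$.

\emph{Encoding.} Pack the interval $K^{1/3}T_i$ with $N_i=(1+o(1))K^{1/3}|T_i|/\Lambda$ consecutive \emph{segments} $[w,w+\Lambda)$ with integer endpoints. Encode the data for this interval into $b_i$ outer codewords of length $N_i$. The $j$th bits of these words select an inner codeword for the $j$th segment. For each point $x$ of that inner codeword, put
\[
\Big\lfloor\frac MK\cdot\frac{(w+x)^2}4\Big\rfloor
\]
copies of a new molecule type into the pool. For large $K$, the first two inequalities in \eqref{eq:plan} show that this uses fewer than $M$ molecules and at most $n-1$ types. Fill the pool to exactly $M$ molecules with one further type.

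\emph{Decoding.} Map every observed count $N$ to the point $2\sqrt N$. Apply the inner decoder to the points in each segment, with an arbitrary decision if their number is wrong. Then apply the outer decoders. The inner codes do not depend on $K$, so both procedures take polynomial time.

\emph{Error probability.} Consider Poisson counts. The type that represents $x$ in the segment at $w$ has mean $(w+x)^2/4-O(K/M)$. Here $w=\Theta(K^{1/3})$ and $K/M=o(K^{1/3})$. So $2\sqrt N-w$ converges in distribution to a Gaussian with mean $x$ and variance one, uniformly over the segments and the finitely many values of $x$.

For each segment, let $H$ be the indicator that the inner decoder errs when given the outputs of that segment's own points, plus twice the number of these points that leave the segment. The variables $H$ are independent and bounded. By (ii) and (iii) of Lemma~\ref{lem:inner}, their means are at most $3\eta+o(1)$. The number of wrongly decoded segments is at most $1+\sum H$, where the $1$ accounts for the filler type. By Hoeffding's inequality, this is at most $4\eta\sum_iN_i\le\delta'\min_iN_i$, except with probability $e^{-\Omega(K^{1/3})}$. In that case all outer words are decoded correctly. By \eqref{eq:poi}, the error probability with exactly $K$ reads is also $e^{-\Omega(K^{1/3})}$, for every message.

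\emph{Size.} By Lemmas~\ref{lem:plan} and~\ref{lem:inner},
\[
\liminf_{K\to\infty}\frac{\log|\calC|}{K^{1/3}}\ge(1-\delta)\,\frac{\ell(V_1(a)-\delta)-6(12\ell)^{1/3}}{\ell+3\sqrt\ell}.
\]
The right side is arbitrarily close to $V_1(a)$ for small $\delta$ and large $\ell$. Together with \eqref{eq:conv}, this proves Theorem~\ref{thm:code}. \hfill$\square$

\section{Proof of Theorem \ref{thm:red}}\label{sec:pf2}

\subsection{Average redundancy}

The upper bound is contained in \eqref{eq:conv}, whose proof for $R_1$ allows $n=\infty$. For the lower bound, take the codes of Theorem~\ref{thm:code} with $M=K$ and $\min\{n,K\}$ types. The mutual information between a uniform message and the profile is at most $R_1(K,n)$. By Fano's inequality, it is at least $(1-o(1))\log|\calC|-\log2$.

\subsection{Worst-case redundancy}

The upper bound follows from \eqref{eq:upper} with $\alpha=\infty$, by letting $\ell\to\infty$ and minimizing over $\theta$ and $\nu$.

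For the lower bound, we first restrict the Gaussian integral to a window. Let $F(y)=\max_{x\in[0,\ell]^m}g_x(y)$ and $B=[-\sqrt\ell,\ell+\sqrt\ell)$. Suppose that one coordinate of $y$ lies at distance $s\ge1$ from $[0,\ell]$. Let $y'$ be obtained by moving this coordinate to any point on the same side at distance at most $1$. Comparing the Gaussian factors gives $F(y)\le e^{-(s-1)^2/2}F(y')$. So, with the other coordinates fixed, the integral of $F$ over this coordinate outside $B$ is at most
\[
\eta_\ell=\int_{\sqrt\ell}^\infty e^{-(s-1)^2/2}\dd s
\]
times its integral inside $B$. We apply this to each coordinate in turn. For large $\ell$ and all $m\le\ell^2$, it gives
\begin{equation}\label{eq:window}
\int_{B^m}F(y)\dd y\ge(1+\eta_\ell)^{-m}e^{C_\infty(\ell,m)}\ge e^{C_\infty(\ell,m)-1}.
\end{equation}

Take a plan from Lemma~\ref{lem:plan} with $\alpha=\infty$. Pack $K^{1/3}T_i$ with $(1+o(1))K^{1/3}|T_i|/(\ell+2\sqrt\ell)$ consecutive windows $w+B$. Let $\Omega$ be the set of profiles that have exactly $m_i$ counts $k$ with $2\sqrt k$ in each of these windows, for every $i$, and no other counts. By \eqref{eq:plan}, for large $K$ every such profile has at most $n$ counts, and their sum is at most $K$.

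Given $\varphi\in\Omega$, choose in each window $m_i$ positions in $w+[0,\ell]$ that maximize the Poisson probability of the part of $\varphi$ in that window. Let $x(\varphi)$ be the union of these positions. Then $Q_{x(\varphi)}(\varphi)$ is at least the product of the maxima. Summing over $\Omega$ turns this into a product of one sum for each window. By \eqref{eq:llt}, each of these sums converges to the integral in \eqref{eq:window}, uniformly over the windows. Hence, for large $K$,
\begin{equation}\label{eq:prod}
\log\sum_{\varphi\in\Omega}Q_{x(\varphi)}(\varphi)\ge\sum_{\text{windows}}\big(C_\infty(\ell,m_i)-2\big).
\end{equation}

If $\varphi$ has sum $k$, then $Q_{x(\varphi)}(\varphi)$ is at most its conditional probability given that the counts sum to $k$. This is the probability of $\varphi$ under $k$ independent reads from a PMF with at most $n$ atoms. So the sum on the left of \eqref{eq:prod} is at most $\sum_{k\le K}e^{R_\infty(k,n)}$. The profile of $k$ reads can be generated from the profile of $K$ reads by subsampling, and thus $R_\infty(k,n)\le R_\infty(K,n)$. It follows that
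\[
\liminf_{K\to\infty}\frac{R_\infty(K,n)}{K^{1/3}}\ge\frac{\ell(V_\infty(a)-\delta)-2(12\ell)^{1/3}}{\ell+2\sqrt\ell}.
\]
Letting $\ell\to\infty$ and $\delta\to0$ proves Theorem~\ref{thm:red}. \hfill$\square$

\section{Proofs of Propositions \ref{prop:short} and \ref{prop:const}}\label{sec:pf3}

\subsection{Very short molecules}

Apply Lemma~\ref{lem:split} with $\alpha=\infty$, unit intervals, $\tau=n/K$ and $\nu=\frac12\log(K/n^3)$. Since $h(\mu)=O(e^{-\mu})$ for $\mu\ge1$, the sum over the intervals is $O(e^{-\nu}\tau^{-1/2})=O(n)$. By \eqref{eq:arimoto},
\[
\log|\calC|^\star\le\frac n2\log\frac K{n^3}+O(n+\log^2K).
\]

For achievability, let $s=\lfloor\sqrt{K/n}/\log K\rfloor$. A message is a set of $n-1$ distinct points of the grid $\{\log K,2\log K,\ldots,s\log K\}$. Represent a point $x$ by $\lfloor Mx^2/(4K)\rfloor$ copies of its own type. This uses at most $M/4$ molecules. Fill the pool with the last type.

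Rounding moves each position by at most $2\sqrt\xi$. For a Poisson variable $N$ with mean $\lambda$, the Chernoff bound gives $\mathbb P[|2\sqrt N-2\sqrt\lambda|>t]\le2e^{-t^2/4}$. By \eqref{eq:poi} and a union bound, with probability tending to one every value $2\sqrt N$ is within $\frac13\log K$ of the position of its type. The decoder then recovers the message by discarding the largest count and rounding the other values $2\sqrt N$ to the grid. The log-cardinality is
\[
\log\binom s{n-1}\ge(n-1)\log\frac sn=(1+o(1))\frac n2\log\frac K{n^3}.
\]
Substituting $n=M^{\bar\beta}$ and $K=\xi M$ proves Proposition~\ref{prop:short}. \hfill$\square$

\subsection{Lower bounds on the constants}

Let $X$ be uniform on $[0,\ell]^m$. Adding independent noise does not decrease differential entropy, so $I(X;X+W)\ge m\log(\ell/\sqrt{2\pi e})$. Shuffling loses at most $\log m!$, and thus $C_1(\ell,m)\ge m\log(\ell/\sqrt{2\pi e})-\log m!$. Similarly, choosing $x=y$ for $y\in[0,\ell]^m$ gives $C_\infty(\ell,m)\ge m\log(\ell/\sqrt{2\pi})-\log m!$. Summing over $m$ yields
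\begin{equation}\label{eq:low}
\Pi_1(\mu)\ge\frac{e^{-\mu}}{\sqrt{2\pi e}},\qquad\Pi_\infty(\mu)\ge\frac{e^{-\mu}}{\sqrt{2\pi}}.
\end{equation}
By \eqref{eq:c}, the first bound gives $c_1\ge\frac32e^{-1/3}$.

Next, cut $[0,2j]$ into $j$ cells of length $2$, and let $q=\int_{-1}^1\gamma(t)\dd t=0.68268\ldots$. For an output with $m_i$ points in cell $i$, choose the input with $m_i$ points at the center of that cell. There are $\prod_im_i!$ permutations that match points within cells, and $m!/\prod_im_i!$ ways to assign the coordinates of $y$ to the cells. So each vector $(m_1,\ldots,m_j)$ with sum $m$ contributes at least $q^m$ to $e^{C_\infty(2j,m)}$. Hence $\Pi_\infty(\mu)\ge-\frac12\log(1-qe^{-\mu})$, and
\[
\int_0^\infty\Pi_\infty(s^2)\dd s\ge\frac{\sqrt\pi}4\sum_{k=1}^{10}\frac{q^k}{k^{3/2}}>0.427 .
\]
This gives $c_\infty>1.7$.

\subsection{The constants differ}

McKellips' bound \cite{McKellips} for the amplitude-constrained Gaussian channel states that $e^{C_1(\ell,1)}\le1+\ell/\sqrt{2\pi e}$. By subadditivity, as $\mu\to\infty$,
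\[
\Pi_1(\mu)\le\frac1{10}\log Z_1(10,\mu)\le\Big(\frac1{10}+\frac1{\sqrt{2\pi e}}\Big)e^{-\mu}+O(e^{-2\mu}).
\]
The coefficient is below $0.35$, whereas $1/\sqrt{2\pi}>0.39$. By \eqref{eq:low}, $\Pi_1(\mu)<\Pi_\infty(\mu)$ for all large $\mu$. Since $\Pi_1\le\Pi_\infty$ everywhere, $c_1<c_\infty$.

\subsection{An upper bound on the constants}

Fix $\mu>0$, put $u=(1-e^{-\mu/2})/3<\frac13$, and define $\Delta>0$ by $u=e^{-\pi^2/(2\Delta^2)}$. By Poisson summation, for every real $t$,
\[
\Delta\sum_{z\in\Delta\mathbb Z}\gamma_{1/4}(z-t)\ge1-2.1u,\qquad\Delta\sum_{z\in\Delta\mathbb Z}\gamma_{1/2}(z-t)\le1+2.1u^2 .
\]
Let $a_z(x)$ be the PMF on $\Delta\mathbb Z$ proportional to $\gamma_{1/2}(z-x)$. Sum the identity
\[
\gamma_{1/2}(z-x)\,\gamma_{1/2}(y-z)=\gamma(y-x)\,\gamma_{1/4}\Big(z-\frac{x+y}2\Big)
\]
over $z$, and use $(1+2.1u^2)/(1-2.1u)\le1/(1-3u)=e^{\mu/2}$. This gives
\[
\gamma(y-x)\le e^{\mu/2}\sum_za_z(x)\,\gamma_{1/2}(y-z).
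\]
As in the proof of Proposition~\ref{prop:cell}, regard the lattice sites as hidden states. Then $e^{C_\infty(\ell,m)}$ is at most $e^{\mu m/2}$ times the sum, over occupation vectors $(m_z)$, of the supremum over inputs of the probability of that vector.

Call a site \emph{far} if its distance from $[0,\ell]$ exceeds $d$, and put $\bar a_z=\max_{x\in[0,\ell]}a_z(x)$. Given $\eta\in(0,\mu/2)$, we can choose $d$, independently of $\ell$, so that $\sum_{z\text{ far}}\bar a_z\le\eta$. An occupation vector has probability at most $\prod_{z\text{ far}}(m\bar a_z)^{m_z}/m_z!$. If $k\le(\ell+2d)/\Delta+1$ is the number of the other sites, we obtain
\[
e^{C_\infty(\ell,m)}\le e^{(\mu/2+\eta)m}\binom{m+k}k,\qquad\text{and so}\qquad Z_\infty(\ell,\mu)\le\big(1-e^{\eta-\mu/2}\big)^{-k-1}.
\]
Let $\ell\to\infty$ and then $\eta\to0$. With $\psi(\mu)=-\log(1-e^{-\mu/2})$, this yields
\[
\Pi_\infty(\mu)\le\frac{\psi(\mu)}\Delta=\frac{\sqrt2}\pi\,\psi(\mu)\sqrt{\psi(\mu)+\log3}.
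\]
Expand $\psi$ and $\psi^2$ in powers of $e^{-\mu/2}$. Let $H_j$ be the $j$th harmonic number. Using $H_{j-1}<\log j+0.578$, $\zeta(\frac32)<2.613$ and $-\zeta'(\frac32)<3.933$, we get
\[
\int_0^\infty\psi(s^2)\dd s=\sqrt{\frac\pi2}\,\zeta\Big(\frac32\Big)<3.28,\qquad
\int_0^\infty\psi(s^2)^2\dd s=\sqrt{2\pi}\sum_{j\ge2}\frac{H_{j-1}}{j^{3/2}}<12.2 .
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^\infty\Pi_\infty(s^2)\dd s\le\frac{\sqrt2}\pi\sqrt{3.28\,(12.2+3.28\log3)}<3.25 .
\]
Now \eqref{eq:c} gives $c_\infty<6.6$, which proves Proposition~\ref{prop:const}. \hfill$\square$

\section{Summary and Future Work}\label{sec:sum}

We have determined, to first order, how much can be stored in the profile of a DNA pool, for noiseless equality tests, every fixed coverage depth and every length parameter $\beta>0$. Below $\bar\beta=\frac13$, the profile holds the amount that partition coding misses. Above this value, it holds $c_1(\xi M)^{1/3}$ nats to first order. The same argument gives the leading terms of the average and the worst-case pattern redundancies.

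The numerical values of $c_1$ and $c_\infty$ remain open. Each finite $\ell$ in \eqref{eq:Pi} gives an upper bound, and it would be useful to evaluate these bounds. A second question concerns very deep coverage, with $M$ proportional to $K^{2/3}$. There the integer copy numbers confine the positions to a grid whose spacing is comparable to the noise. Finally, a practical reader must cluster noisy reads, which may split one type into several or merge different types. We do not know how such errors change the storage limit.

\end{document}
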